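\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\Dev}{\mathcal{D}_T}
\newcommand{\Lin}{\mathcal{S}_T}
\newcommand{\Sg}[1]{\left\langle #1\right\rangle}
\newcommand{\tran}{^{\mathsf T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{On the Largest Possible Benefit of Momentum in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum is known to act as a re-scaling of the step-size when the risk is fixed, the step-size is small, and the momentum parameter stays away from one. This article drops all three restrictions and determines how much heavy-ball or Nesterov momentum can gain over the standard stochastic gradient method. The comparison holds problem by problem. Suppose the Hessians of the drifting risks stay within a constant factor of one matrix, however ill-conditioned. Then the standard method, with an explicit step-size, matches the regret of momentum up to a factor of order $(1+\mu\ell)^2+\chi^{2/3}$. Here $\mu\ell$ is the normalized effective step-size, and $\chi$ measures how far momentum is from critical damping. The first term is sharp, and the second is sharp up to a logarithmic factor. The second term is absent when the risk is fixed, when its drift is unpredictable, or when only the minimizer of a quadratic risk moves. In these cases, if gradient noise dominates, every momentum recursion either diverges or is matched up to a constant. For Gaussian regressors, heavy-ball LMS never improves on LMS in steady state by more than a factor $9/4$, whatever the drift. When the curvature drifts, in contrast, momentum can win by an unbounded factor, even with one sample per iteration and an arbitrarily small effective step-size.
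\end{abstract}

\section{Introduction}

An online learner receives data $\theta_0,\theta_1,\ldots$ whose distribution $\pi_i$ may change with time. At time $i$ it would like to be near a minimizer $w_i^o$ of the current risk
\begin{equation}
J_i(w)=\E_{\theta\sim\pi_i}\,Q(w;\theta),\qquad w\in\mathbb{R}^M .
\end{equation}
Writing $g_i(w)=\nabla_wQ(w;\theta_i)$, the standard stochastic gradient method is
\begin{equation}\label{sgd}
x_{i+1}=x_i-\gamma\,g_i(x_i),\qquad x_0=w_0 .
\end{equation}
Its step-size $\gamma$ is kept constant so that it can follow the drift. We ask how much better a learner can do by adding momentum.

\subsection{Tracking Performance}

Let $f_i(w)=J_i(w)-J_i(w_i^o)$ be the excess risk. Fix $T\ge2$ and put $\rho=1-1/T$. For a random sequence $a_i$ we write $\Sg{a_i}=\sum_{i\ge0}\rho^i\,\E a_i$. The \emph{regret} and the \emph{weighted deviation} of a sequence of iterates are
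\begin{equation}
\Reg(x)=\Sg{f_i(x_i)},\qquad \Dev(x)=\Sg{\|x_i-w_i^o\|_H^2},
\end{equation}
where $H$ is a matrix upper bound on the Hessians and $\|e\|_H^2=e\tran He$. These are expected cumulative errors on a stream whose length is geometric with mean $T$. For finite $T$ they include the transient. As $T\to\infty$, the ratio $\Reg/T$ tends to the steady-state excess risk whenever the latter exists. If all Hessians lie between $H/\kappa$ and $H$, then $2\Reg\le\Dev\le2\kappa\Reg$. The constant $\kappa$ is not the usual condition number: it equals one for least squares with any fixed covariance matrix.

\subsection{Acceleration Methods}

The methods of \citet{polyak} and \citet{nesterov} use a step-size $\mu_m$ and a momentum parameter $\beta\in[0,1)$. \citet{yuan} proved that their stochastic versions stay close, at all times, to recursion \eqref{sgd} with step-size $\mu=\mu_m/(1-\beta)$. They concluded that momentum need not help adaptive learning. Their theorem, however, concerns a fixed risk, a sufficiently small step-size, and $\beta$ bounded away from one. It leaves out drift, which is the reason for using constant step-sizes. It also leaves out the parameter values at which momentum accelerates deterministic optimization.

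Outside that regime the two trajectories need not be close, so we compare their performance. Let $\delta=\lambda_{\max}(H)$, and let $\ell$ be the mean-square smoothness constant of Assumption~\ref{as:noise}, so that $1/\ell$ is the usual scale of safe step-sizes for \eqref{sgd}. Define
\begin{equation}\label{params}
\tau=\min\Big\{T,\frac1{1-\beta}\Big\},\qquad \mu=\mu_m\tau,\qquad \chi=\tau\sqrt{\mu_m\delta}.
\end{equation}
Roughly, $\chi$ counts the oscillations of the stiffest heavy-ball mode during one memory length. Our main result, Theorem~\ref{th:main}, gives an explicit step-size $\gamma$ for which
\begin{equation}\label{headline}
\Reg(\text{standard})\le C\kappa^2\Big[(1+\mu\ell)^2+\chi^{2/3}\Big]\,\Reg(\text{momentum}).
\end{equation}
This holds for all $\mu_m$, $\beta$ and $T$, every initial point, and every drift that does not react to the samples. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. In particular, they do not depend on the dimension or on the spectrum of $H$.

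The two terms in \eqref{headline} correspond to two ways in which momentum can help, and both occur.
\begin{enumerate}
\item Momentum may remain stable at an effective step-size that the standard method cannot use. With large batches, the gain can then be of order $(\mu\ell)^2$ (Proposition~\ref{pr:batch}).
\item When the curvature drifts, weakly damped momentum may have a lower noise floor than its effective step-size predicts. The gain can then be of order $(\chi/\log^2\chi)^{2/3}$, with single samples and with $\mu\ell$ arbitrarily small (Theorem~\ref{th:curv}).
\end{enumerate}
The second effect is impossible for fixed risks, for unpredictable drift, and for quadratic risks with a fixed Hessian (Theorem~\ref{th:main}). In those cases the first effect is also impossible when gradient noise dominates (Theorem~\ref{th:stable}).

\subsection{Related Works in the Literature}

Early analyses of momentum LMS found little gain at equal misadjustment \citep{tugay,roy}. The equivalence theorem of \citet{yuan} is our starting point. \citet{wang24} obtained related small step-size results for non-convex risks.

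For larger step-sizes, the closest results concern fixed quadratic risks. \citet{kidambi} and \citet{liu} gave particular regression problems on which momentum does not accelerate, and \citet{ganesh} proved sample-complexity lower bounds. \citet{paquette} and \citet{lee} treated random least squares in a high-dimensional limit. \citet{morwani} bounded the asymptotic rate of the heavy-ball method for noiseless Gaussian regression, for all spectra and stable parameters. Stability thresholds for quadratic models also appear in \citet{andreyev} and \citet{wang26}. These results do not compare the two methods on each drifting or non-quadratic problem.

Under drift, \citet{sahu} proved tracking bounds and minimax lower bounds that worsen as $\beta\to1$. A minimax bound shows that momentum does poorly on some problem in a class. It does not limit the gain on the other problems, as \eqref{headline} does. In the opposite direction, \citet{jin} showed that momentum LMS can beat tuned LMS by an unbounded factor when the regressor is a constant scalar. Proposition~\ref{pr:batch} is a mini-batch counterpart of their observation, while Theorem~\ref{th:lms} shows that single Gaussian regressors rule it out. We know of no earlier result on the second effect above.

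Several tools are borrowed. Comparing two algorithms on every instance follows \citet{zou}, who did so for stochastic gradient descent and ridge regression. Lemma~\ref{lm:sgd} uses the moving comparators of \citet{zinkevich}. Lemma~\ref{lm:energy} uses a discounted form of the auxiliary iterate that \citet{ghadimi}, \citet{yuan} and \citet{sebbouh} use for upper bounds. It is also related to the energy relations of \citet{yousef} and the stationary identities of \citet{yaida}. Lemma~\ref{lm:floor} evaluates a transfer function at one point, as is common for performance limits in feedback control. The construction for Theorem~\ref{th:curv} is inspired by the conservation of action in mechanics and by the cooling of oscillators through mode exchange.

\subsection{Outline of Paper}

Section~\ref{sec:sgd} bounds the regret of the standard method from above, and Section~\ref{sec:mom} bounds the error of momentum from below. Sections~\ref{sec:quad} and \ref{sec:gen} compare the methods for quadratic and general risks. Sections~\ref{sec:curv} and \ref{sec:large} examine drifting curvature and large step-sizes. Proofs are in the appendices.

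\section{Stochastic Gradient Algorithms}\label{sec:sgd}

We call the sequence $(\pi_i)$ the \emph{environment}. It may be random. Given the environment, the data $\theta_i$ are independent with laws $\pi_i$, and one datum may be a whole mini-batch. The initial point $w_0$ is deterministic. Let $\F_i$ be generated by $\pi_0,\ldots,\pi_i$ and $\theta_0,\ldots,\theta_{i-1}$. Assumptions~\ref{as:risk} and \ref{as:noise} are in force throughout.

\begin{assumption}[\textbf{Conditions on the risks}]\label{as:risk}
Each $J_i$ is twice continuously differentiable and has an $\F_i$-measurable minimizer $w_i^o$. For a fixed matrix $H>0$, we have $0\le\nabla^2J_i(w)\le H$ for all $i$ and $w$.
\end{assumption}

\noindent From now on, $\kappa\in[1,\infty]$ is the smallest constant with $\|w-w_i^o\|_H^2\le2\kappa f_i(w)$ for all $i$ and $w$. If $e=w-w_i^o$ and $h=\nabla J_i(w)$, then $h=Ae$ for some symmetric $0\le A\le H$. Together with convexity, this gives
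\begin{equation}\label{basic}
2f_i(w)\le\|e\|_H^2,\qquad \|h\|_{H^{-1}}^2\le e\tran h\le\|e\|_H^2,\qquad f_i(w)\le e\tran h .
\end{equation}
The gradient noise is $s_i(w)=g_i(w)-\nabla J_i(w)$. Its value at the minimizer is $n_i=g_i(w_i^o)$.

\begin{assumption}[\textbf{Conditions on the noise}]\label{as:noise}
For some $\ell\ge\delta$ and all $i$ and $w$,
\begin{equation}\label{noise}
\E[s_i(w)\,|\,\F_i]=0,\qquad \E\big[\|g_i(w)-n_i\|^2\,\big|\,\F_i\big]\le2\ell f_i(w).
\end{equation}
Moreover, $\E[\|n_i\|^2\,|\,\F_i]$ is bounded by a constant, whose value enters none of our bounds.
\end{assumption}

\noindent This is the expected smoothness condition of \citet{gower}. It holds whenever each loss is convex with an $\ell$-Lipschitz gradient, as in logistic regression with bounded features. The covariance of $n_i$ may vary arbitrarily with time. The next assumption is used only where stated.

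\begin{assumption}[\textbf{Unpredictable drift}]\label{as:drift}
With $q_i=w_{i+1}^o-w_i^o$, we have for all $i$ and $w$
\[
\E[q_i\,|\,\pi_0,\ldots,\pi_i]=0,\qquad \E[f_{i+1}(w)\,|\,\pi_0,\ldots,\pi_i]\ge f_i(w),
\]
where $w_i^o$ is determined by $\pi_0,\ldots,\pi_i$.
\end{assumption}

\noindent A fixed risk satisfies Assumption~\ref{as:drift}. By Jensen's inequality, so does $f_i(w)=f(w-w_i^o)$ for any martingale $w_i^o$. This includes the random-walk model of adaptive filtering. Both conditions remain valid if we also condition on $\theta_0,\ldots,\theta_i$, because the environment does not react to the samples.

All our estimates use the weighting matrix
\begin{equation}
W_\gamma=H\big((1-\rho)I+\gamma H\big)^{-1}.
\end{equation}
In a direction of curvature $\lambda$, it is of order $\min\{T\lambda,1/\gamma\}$.

\begin{lemma}[\textbf{Regret of the standard method}]\label{lm:sgd}
Let $\gamma\le1/(12\ell)$.
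\begin{itemize}
\item[(a)] Under Assumption~\ref{as:drift},
\[
\Reg(x)\le3\,\E\|w_0-w_0^o\|_{W_\gamma}^2+3\Sg{\|q_i\|_{W_\gamma}^2+\gamma^2\|n_i\|_{W_\gamma}^2}.
\]
\item[(b)] If the environment is deterministic and $\kappa<\infty$, then for every deterministic path $m_i$ with $m_0=w_0$,
\[
\Reg(x)\le\Sg{3\|m_i-w_i^o\|_H^2+\frac{9\kappa}{\gamma^2}\|m_{i+1}-m_i\|_{H^{-1}}^2+3\gamma^2\|n_i\|_{W_\gamma}^2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:sgd}.\end{proof}

\section{Momentum Acceleration}\label{sec:mom}

\subsection{The Momentum Recursion}

Starting from $w_0$ and $v_0=0$, consider
\begin{equation}\label{mom}
\psi_i=w_i+\beta_1v_i,\qquad v_{i+1}=\beta v_i-\mu_m\,g_i(\psi_i),\qquad w_{i+1}=w_i+v_{i+1}.
\end{equation}
The heavy-ball method has $\beta_1=0$, and Nesterov's method has $\beta_1=\beta$. We measure performance at $\psi_i$, the point at which the loss is evaluated. We abbreviate
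\[
e_i=\psi_i-w_i^o,\qquad h_i=\nabla J_i(\psi_i),\qquad s_i=s_i(\psi_i),\qquad g_i=h_i+s_i .
\]
Let $\beta'=\beta(1+\beta_1)-\beta_1$, which equals $\beta$ or $\beta^2$. Then
\begin{equation}\label{incr}
\psi_{i+1}-\psi_i=\beta'v_i-(1+\beta_1)\mu_mg_i=-\sum_{j\le i}\eta_{i-j}\,g_j ,
\end{equation}
where the coefficients $\eta_j\ge0$ have the generating function
\begin{equation}
\eta(\zeta)=\sum_{j\ge0}\eta_j\zeta^j=\mu_m\Big(1+\beta_1+\frac{\beta'\zeta}{1-\beta\zeta}\Big)=\mu_m\frac{1+\beta_1(1-\zeta)}{1-\beta\zeta}.
\end{equation}
We write $\eta=\eta(\rho)$. Since $1/\tau\le1-\beta\rho\le2/\tau$, we have
\begin{equation}\label{etamu}
\mu/2\le\eta\le2\mu .
\end{equation}
Both $\eta$ and $\mu$ tend to $\mu_m/(1-\beta)$ as $T\to\infty$.

\subsection{Lower Bounds on the Mean-Square Error}

The next lemma shows that momentum pays for the same three quantities that appear in Lemma~\ref{lm:sgd}(a): the initial error, the drift and the noise.

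\begin{lemma}[\textbf{Energy relation}]\label{lm:energy}
Suppose $\Dev(\psi)<\infty$. Under Assumption~\ref{as:drift},
\begin{align}
\E\|e_0\|_{W_\eta}^2+\rho\Sg{\|q_i\|_{W_\eta}^2+\eta^2\|g_i\|_{W_\eta}^2}&\le(3+4\eta\delta)\,\Dev(\psi),\label{en1}\\
\E\|e_0\|^2+\rho\Sg{\|q_i\|^2+\eta^2\|g_i\|^2}&\le\Sg{2\eta\,e_i\tran h_i+4\eta^2\|h_i\|^2+\frac{\|e_i\|^2}{T}+\frac{2\eta f_i(\psi_i)}{(1-\beta)T}}.\label{en2}
\end{align}
If either Assumption~\ref{as:drift} holds or $\nabla^2J_i\equiv H$ for all $i$, then
\begin{equation}\label{en3}
\rho\,\eta^2\Sg{\|s_i\|_{W_\eta}^2}\le(3+4\eta\delta)\,\Dev(\psi).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:energy}.\end{proof}

\noindent The proof uses the fact that the work done against a fixed risk telescopes. A risk whose shape changes can extract energy from the iterates. The next lemma limits how much.

\begin{lemma}[\textbf{Noise floor under arbitrary drift}]\label{lm:floor}
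In every environment,
\[
\eta^2\Sg{\|s_i\|_{W_\eta}^2}\le(6+10\chi+12\eta\delta)\,\Dev(\psi).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:floor}.\end{proof}

\section{Comparison in the Quadratic Case}\label{sec:quad}

We begin with the classical LMS model, for which the constants are explicit. At time $i$ the learner sees $B$ independent pairs $(u,d)$ with
\begin{equation}\label{model}
d=u\tran w_i^o+\varepsilon,\qquad u\sim\mathcal N(0,R_u),
\end{equation}
where $R_u>0$, and $\varepsilon$ is independent of $u$ with mean zero and bounded variance $\sigma_i^2$. The loss is the batch average of $\frac12(d-u\tran w)^2$. The sequence $w_i^o$ is deterministic and arbitrary. Here $H=R_u$, $\kappa=1$ and $\Dev=2\Reg$. For $e=w-w_i^o$, the Gaussian fourth-moment formula gives
\begin{equation}\label{cov}
\operatorname{Cov}\big(s_i(w)\big)=\frac1B\Big(R_uee\tran R_u+\big(\|e\|_{R_u}^2+\sigma_i^2\big)R_u\Big).
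\end{equation}
Hence we may take $\ell=\delta+(\delta+\Tr R_u)/B$. Let $r=\Tr(R_u)/\delta$ be the effective dimension. We call \eqref{mom} \emph{mean-square stable} if $\sum_i\E\|e_i\|^2<\infty$ for every $w_0$ when the model is fixed and noiseless.

\begin{theorem}[\textbf{Comparison for LMS}]\label{th:lms}
Suppose \eqref{mom} is mean-square stable, and let $\mu=\mu_m/(1-\beta)$. Run LMS with $\gamma=\mu/a$, where $a=1+\mu\delta/2$ for the heavy-ball method and $a=1+3\mu\delta/2$ for Nesterov's method. Then
\[
\Reg(x)\le(a^2+\epsilon_T)\,\Reg(\psi),
\]
where $\epsilon_T\to0$ as $T\to\infty$, uniformly in $w_0$, $(w_i^o)$ and $(\sigma_i^2)$. Moreover,
\[
a<1+\frac{B}{\max\{r,2\}}\quad\text{(heavy-ball)},\qquad a<\frac{r+B}{r-2B}\quad\text{(Nesterov, if $r>2B$)}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lms}.\end{proof}

\noindent For $B=1$, the steady-state gain of heavy-ball LMS is therefore at most $9/4$, or about $3.5$ dB. For both methods it is at most $1+O(B/r)$ when $r/B$ is large. A single LMS step-size achieves this for all drifts at once, including ramps, jumps and chirps.

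\section{Comparison in the General Case}\label{sec:gen}

\subsection{Main Result}

\begin{theorem}[\textbf{Comparison for general risks}]\label{th:main}
Let $\mu_m>0$, $\beta\in[0,1)$ and $T\ge2$ be arbitrary, and define $\mu$ and $\chi$ by \eqref{params}. The following statements hold for both the heavy-ball and Nesterov methods.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:drift}, the step-size $\gamma=\mu/(1+12\mu\ell)$ gives
\begin{equation}\label{mainab}
\Reg(x)\le C(1+\mu\ell)^2\,\Dev(\psi).
\end{equation}
\item[(b)] If $\nabla^2J_i\equiv H$ for all $i$, the same step-size gives \eqref{mainab} for every drift.
\item[(c)] In every environment with $\kappa<\infty$, the step-size $\gamma=\mu/(1+12\mu\ell+\chi^{1/3})$ gives
\begin{equation}\label{mainc}
\Reg(x)\le C\kappa\Big[(1+\mu\ell)^2+\chi^{2/3}\Big]\,\Dev(\psi).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

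\noindent Since $\Dev\le2\kappa\Reg$, part (c) yields \eqref{headline}. Part (a) needs no lower bound on the curvature. For unregularized logistic regression, it bounds the excess risk of the standard method by the mean-square error of the logits produced by momentum.

For slow adaptation and long horizons, the factor can be brought close to one, with no dependence on $\kappa$. The natural measure here is the linearized regret
\[
\Lin(x)=\Sg{(x_i-w_i^o)\tran\nabla J_i(x_i)},
\]
which equals $2\Reg(x)$ for quadratic risks.

\begin{theorem}[\textbf{Slow adaptation with arbitrary momentum}]\label{th:slow}
Let Assumption~\ref{as:drift} hold, and let all risks be $\nu$-strongly convex for some $\nu>0$. Let $\beta\in[0,1)$ be arbitrary, and suppose $\mu=\mu_m/(1-\beta)$ satisfies $\mu\ell\le1/64$. Then the step-size $\gamma=\mu$ gives
\[
\Lin(x)\le\big(1+20\sqrt{\mu\ell}+\epsilon_T\big)\,\Lin(\psi),
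\]
where $\epsilon_T\to0$ as $T\to\infty$, at a rate that depends only on $\mu_m,\beta,\nu$ and $\ell$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:slow}.\end{proof}

\subsection{Interpretation of the Comparison}

The stability analysis of \citet{yuan} assumes, in particular, that $\mu_m\le(1-\beta)^2\nu/(4\delta^2)$. This forces $\chi\le\frac12\sqrt{\nu/\delta}$, so the recursion is heavily damped. Deterministic acceleration instead uses $\chi$ of order $\sqrt{\delta/\nu}$. Theorem~\ref{th:slow} shows that their re-scaled step-size remains essentially as good as momentum for every value of $\chi$, provided the drift is unpredictable. Theorem~\ref{th:main}(c) covers arbitrary drift. It shows that momentum gains at most a bounded factor when $\kappa$ and $\mu\ell$ are bounded and $1-\beta$ is at least of order $\sqrt{\mu_m\delta}$.

\section{Drifting Curvature}\label{sec:curv}

The last condition cannot be dropped, and the exponent $2/3$ cannot be lowered. We write $a\asymp b$ when $cb\le a\le Cb$, for numbers or symmetric matrices.

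\begin{theorem}[\textbf{Gain under drifting curvature}]\label{th:curv}
For all integers $L\ge1$ and $n\ge CL^2$, there is a regression problem of the form \eqref{model}, with $B=1$, $\sigma_i^2=1$ and deterministic time-varying covariances $R_i\asymp H$, for which $\kappa,\delta,\ell\asymp1$ and the following holds. There are heavy-ball parameters with $\chi\asymp4^L$ and $\mu\asymp4^L/n$ for large $T$, such that for every step-size $\gamma>0$,
\[
\liminf_{T\to\infty}\frac{\Reg(x)}{\Reg(\psi)}\ge c\Big(\frac{4^L}{L^2}\Big)^{2/3}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:curv}.\end{proof}

\noindent Since $n$ may be arbitrarily large, this unbounded gain occurs in the slow adaptation regime. It matches \eqref{mainc} up to a factor of order $\log^{4/3}\chi$.

The mechanism is as follows. With weak damping, each coordinate of the heavy-ball iterate is an oscillator excited by gradient noise. Its contribution to the excess risk is proportional to its action times its frequency. The changing covariance passes each oscillation down a ladder of flatter and flatter coordinates, and later back up, while preserving its action. An oscillation spends most of its life near the bottom, where it costs little. This lowers the noise floor by a factor of order $\chi/\log^2\chi$ without changing the effective step-size. The standard method can lower its noise floor only by reducing its step-size, and it then lags behind a moving minimizer.

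\section{Comparison for Larger Step-sizes}\label{sec:large}

The term $(1+\mu\ell)^2$ matters only if momentum is stable for large $\mu\ell$. We now exclude this when the noise grows with the error faster than the true gradient does.

\begin{theorem}[\textbf{Divergence or no gain}]\label{th:stable}
Consider case (a) or (b) of Theorem~\ref{th:main}. Suppose that for some $\ell_0\ge8\delta$ and all $i$ and $w$,
\begin{equation}\label{dominant}
\E\big[\|s_i(w)\|^2\,\big|\,\F_i\big]\ge\ell_0\|w-w_i^o\|_H^2 .
\end{equation}
Then for every $\mu_m$ and $\beta$, either $\limsup_i(\E\|e_i\|^2)^{1/i}>1$, or the step-size of Theorem~\ref{th:main} gives
\[
\Reg(x)\le C(1+\ell/\ell_0)^2\,\Dev(\psi)\qquad\text{for all }T\ge2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:large}.\end{proof}

\noindent For model \eqref{model}, we may take $\ell_0=\Tr(R_u)/B$. The theorem then applies when $B\le r/8$, with $\ell/\ell_0\le5/4$. For large batches the conclusion fails.

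\begin{proposition}[\textbf{Gain with large batches}]\label{pr:batch}
In model \eqref{model}, let $R_u=I_M$, $\sigma_i^2=0$, $w_0=0$ and $w_i^o=i\,q$ for a vector $q\ne0$. Suppose $\mu=B/(2M+2)\ge1$, and run the heavy-ball method with $\mu_m=1$ and $\beta=1-1/\mu$. Then, for every $\gamma>0$,
\[
\liminf_{T\to\infty}\Reg(x)/\Reg(\psi)\ge\mu^2/8 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{ap:large}.\end{proof}

\noindent Here $1\le\ell\le3/2$ and $\mu\asymp B/r$. Thus both the factor $(1+\mu\ell)^2$ in Theorem~\ref{th:main} and the heavy-ball factor in Theorem~\ref{th:lms} have the correct order.

\section{Conclusion}

For risks of bounded relative curvature, the largest gain of momentum over the standard stochastic gradient method is of order $(1+\mu\ell)^2+\chi^{2/3}$, up to a logarithmic factor in the second term. An unbounded gain therefore requires an effective step-size far above $1/\ell$, or weak damping together with changing curvature. Our results concern constant parameters and cumulative error over a geometric horizon. The two examples that establish sharpness use the heavy-ball method, and the covariance schedule in Theorem~\ref{th:curv} is designed for the purpose. We have not determined the best dependence on $\kappa$, or whether the logarithmic factor is necessary.

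\appendix

\section{Proof of Lemma~\ref{lm:sgd}}\label{ap:sgd}

We may assume that the right-hand sides are finite. Write $W=W_\gamma$ and $\Pi=\gamma W$. These matrices commute with $H$ and satisfy
\begin{equation}\label{Pi}
0\le\Pi\le I,\qquad (I-\Pi)H=(1-\rho)W .
\end{equation}
We treat both parts together, using a path with increments $m_{i+1}-m_i=a_i+b_i$. In part (a), take
\[
m_i=w_i^o+(I-\Pi)(w_0-w_i^o),\qquad a_i=0,\qquad b_i=\Pi q_i .
\]
In part (b), take the given path and $b_i=0$. Define the comparator and the distance to it by
\[
c_i=m_i-\gamma(I-\Pi)\sum_{j<i}n_j,\qquad \xi_i=x_i-c_i .
\]
Then $\xi_{i+1}=\xi_i-\gamma(g_i(x_i)-n_i)-\gamma\Pi n_i-a_i-b_i$. The term $b_i$ has mean zero given $\F_i$ and $\theta_i$. Expanding the square and using convexity and \eqref{noise}, we get
\begin{align*}
\E\|\xi_{i+1}\|^2\le\E\Big[&\|\xi_i\|^2-2\gamma\big(f_i(x_i)-f_i(c_i)\big)-2a_i\tran\xi_i\\
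&+6\gamma^2\ell f_i(x_i)+3\gamma^2\|\Pi n_i\|^2+3\|a_i\|^2+\|b_i\|^2\Big].
\end{align*}
In part (b), $\|\xi_i\|_H^2\le4\kappa f_i(x_i)+2\|c_i-w_i^o\|_H^2$ and $3\delta\le\kappa/\gamma$. Therefore
\begin{align*}
-2a_i\tran\xi_i+3\|a_i\|^2&\le\frac{\gamma}{8\kappa}\|\xi_i\|_H^2+\frac{9\kappa}{\gamma}\|a_i\|_{H^{-1}}^2\\
&\le\frac\gamma2f_i(x_i)+\frac\gamma4\|c_i-w_i^o\|_H^2+\frac{9\kappa}{\gamma}\|a_i\|_{H^{-1}}^2 .
\end{align*}
In part (a), all terms containing $a_i$ are absent. Now use $6\gamma^2\ell\le\gamma/2$ and $2f_i(c_i)\le\|c_i-w_i^o\|_H^2$, and sum with weights $\rho^i$. The differences $\E\|\xi_i\|^2-\E\|\xi_{i+1}\|^2$ contribute at most $\E\|\xi_0\|^2$ to every partial sum. Hence
\begin{equation}\label{sgdsum}
\Reg(x)\le\frac{\E\|\xi_0\|^2}{\gamma}+\Sg{\frac54\|c_i-w_i^o\|_H^2+3\gamma^2\|n_i\|_{\Pi W}^2+\frac{9\kappa}{\gamma^2}\|a_i\|_{H^{-1}}^2+\frac{\|b_i\|^2}{\gamma}}.
\end{equation}
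The $n_j$ are martingale differences, so \eqref{Pi} gives
\[
\Sg{\|c_i-w_i^o\|_H^2}\le2\Sg{\|m_i-w_i^o\|_H^2}+2\gamma^2\Sg{\|n_i\|_{(I-\Pi)W}^2}.
\]
The noise terms in \eqref{sgdsum} thus total at most $3\gamma^2\Sg{\|n_i\|_W^2}$. In part (b), $\xi_0=0$, and the claim follows. In part (a), $\|\xi_0\|^2/\gamma=\|w_0-w_0^o\|_{\Pi W}^2$ and $\|b_i\|^2/\gamma=\|q_i\|_{\Pi W}^2$. Since $w_i^o$ is a martingale,
\[
\Sg{\|m_i-w_i^o\|_H^2}\le\E\|w_0-w_0^o\|_{(I-\Pi)W}^2+\Sg{\|q_i\|_{(I-\Pi)W}^2}.
\]
Adding these terms proves part (a).

\section{Proof of Lemma~\ref{lm:energy}}\label{ap:energy}

Let Assumption~\ref{as:drift} hold. Since $\Dev(\psi)<\infty$, Assumption~\ref{as:noise} gives $\Sg{\|g_i\|^2}<\infty$. By \eqref{mom} and \eqref{incr}, $\Sg{\|v_i\|^2}$ and $\Sg{\|q_i\|^2}$ are finite as well. All sums below therefore converge absolutely.

\medskip\noindent\emph{An identity.} Put $y_i=\beta'v_i/(1-\beta\rho)$ and $z_i=e_i+\rho y_i$. From \eqref{mom} and \eqref{incr},
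\[
z_0=e_0,\qquad z_{i+1}=e_i+y_i-\eta g_i-q_i .
\]
For any symmetric matrix $W\ge0$,
\[
\|z_i\|_W^2-\rho\|e_i+y_i\|_W^2=(1-\rho)\|e_i\|_W^2-\rho(1-\rho)\|y_i\|_W^2 .
\]
Insert these relations into $\E\|z_0\|_W^2=\Sg{\|z_i\|_W^2-\rho\|z_{i+1}\|_W^2}$. Because $s_i$ and $q_i$ are conditionally centered, we obtain
\begin{multline}\label{ident}
\E\|e_0\|_W^2+\rho\Sg{\|q_i\|_W^2+\eta^2\|g_i\|_W^2}\\
=\Sg{(1-\rho)\|e_i\|_W^2-\rho(1-\rho)\|y_i\|_W^2+2\rho\eta\,(e_i+y_i)\tran Wh_i}.
\end{multline}

\noindent\emph{The work term.} Convexity, \eqref{incr} and Assumption~\ref{as:drift} give
\[
\E f_{i+1}(\psi_{i+1})\ge\E f_i(\psi_{i+1})\ge\E f_i(\psi_i)+(1-\beta\rho)\,\E\,y_i\tran h_i-2\mu_m\E\|h_i\|^2 .
\]
Multiply by $\rho^{i+1}$, sum, and use $\mu_m/(1-\beta\rho)\le\eta$. This yields
\begin{equation}\label{work}
\rho\Sg{y_i\tran h_i}\le\frac{1-\rho}{1-\beta\rho}\,\Reg(\psi)+2\eta\Sg{\|h_i\|^2}.
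\end{equation}
Taking $W=I$ in \eqref{ident} now proves \eqref{en2}.

\medskip\noindent\emph{Proof of \eqref{en1}.} Take $W=W_\eta$ and $\Pi=\eta W$, so that \eqref{Pi} holds. Omitting the index $i$, the summand on the right of \eqref{ident} is
\[
\|e\|_{(I-\Pi)H}^2+2\rho\,e\tran\Pi h+\rho\Big[-\|y\|_{(I-\Pi)H}^2-2y\tran(I-\Pi)h\Big]+2\rho\,y\tran h .
\]
The second term is at most $\|e\|_{\Pi H}^2+\|h\|_{\Pi H^{-1}}^2$. The bracket is at most $\|h\|_{(I-\Pi)H^{-1}}^2$. By \eqref{basic}, the summand is therefore at most $2\|e\|_H^2+2\rho\,y\tran h$. By \eqref{work} and \eqref{basic}, $2\rho\Sg{y_i\tran h_i}\le(1+4\eta\delta)\Dev(\psi)$. This proves \eqref{en1}.

\medskip\noindent\emph{Proof of \eqref{en3}.} Under Assumption~\ref{as:drift}, it follows from \eqref{en1}, since $\E\|s_i\|_W^2\le\E\|g_i\|_W^2$. Suppose instead that $\nabla^2J_i\equiv H$, and condition on the environment. The centered iterates $\psi_i-\E\psi_i$ obey \eqref{mom} for the fixed risk $\frac12\|w\|_H^2$, with the same noise sequence $s_i$. Their weighted deviation is at most $\Dev(\psi)$. The proof of \eqref{en1} used only that $s_i$ is a martingale difference sequence with $\Sg{\|s_i\|^2}<\infty$. It therefore applies to the centered iterates and gives \eqref{en3}.

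\section{Proof of Lemma~\ref{lm:floor}}\label{ap:floor}

By conditioning, we may take the environment to be deterministic and $\Dev(\psi)$ to be finite. Fix a unit eigenvector of $H$ with eigenvalue $\lambda$. Until the last step, $e_i,h_i,s_i$ denote scalar components along this vector.

Fix $i$ with $\varsigma_i=(\E s_i^2)^{1/2}>0$. For $j\ge1$ put
\[
a_j=\frac{\E[s_ie_{i+j}]}{\varsigma_i},\qquad b_j=\frac{\E[s_ih_{i+j}]}{\varsigma_i},\qquad\text{and let}\qquad U_i=\sum_{j\ge1}\rho^j\Big(\lambda a_j^2+\frac{b_j^2}{\lambda}\Big).
\]
Set $U_i=0$ if $\varsigma_i=0$. The $s_i$ are orthogonal, so Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_i\rho^iU_i\le\Sg{\lambda e_i^2+h_i^2/\lambda}.
\end{equation}
The variable $s_i$ is orthogonal to constants, to $h_t$ for $t\le i$, and to $s_t$ for $t\ne i$. Correlating \eqref{incr} with $s_i$ shows that $a(\zeta)=\sum_{j\ge1}a_j\zeta^j$ and $b(\zeta)=\sum_{j\ge1}b_j\zeta^j$ satisfy
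\[
(1-\zeta)\,a(\zeta)=-\zeta\,\eta(\zeta)\big(\varsigma_i+b(\zeta)\big).
\]
Take $\zeta\in[\frac12,\rho]$. Both series converge there, and $\sum_{j\ge1}(\zeta^2/\rho)^j\le\zeta/(1-\zeta)$. Solving for $\varsigma_i$ and applying the Cauchy--Schwarz inequality, we find
\begin{equation}\label{point}
\varsigma_i^2\le U_i\,\Gamma(\zeta),\qquad \Gamma(\zeta)=\frac{\lambda}{1-\zeta}+\frac{2(1-\zeta)}{\lambda\,\eta(\zeta)^2}.
\end{equation}
Let $\omega=\eta^2\lambda/(1-\rho+\eta\lambda)$ be the corresponding eigenvalue of $\eta^2W_\eta$, and note that $\omega\le\eta$. We choose $\zeta$ according to three cases.
\begin{enumerate}
\item If $\lambda\eta\le1-\rho$, take $\zeta=\rho$. Since $\omega\le\eta^2\lambda/(1-\rho)$, we get $\omega\Gamma\le3$.
\item Suppose $\lambda\eta(\zeta)=1-\zeta$ for some $\zeta\in[\frac12,\rho]$. Then $\Gamma(\zeta)=3/\eta(\zeta)$. Also $(1-\zeta)^2=\lambda(1-\zeta)\eta(\zeta)\le2\mu_m\delta$. Hence
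\[
\omega\Gamma\le\frac{3\eta(\rho)}{\eta(\zeta)}\le3\,\frac{1-\beta\zeta}{1-\beta\rho}\le3+3\tau(1-\zeta)\le3+5\chi .
\]
\item Otherwise, continuity gives $\lambda\eta(\frac12)>\frac12$. Taking $\zeta=\frac12$ yields $\Gamma\le6\lambda$ and $\omega\Gamma\le6\eta\delta$.
\end{enumerate}
In every case, $\omega\varsigma_i^2\le(3+5\chi+6\eta\delta)U_i$. Sum over $i$ with weights $\rho^i$, and then over an orthonormal eigenbasis. By \eqref{basic}, the right-hand sides of \eqref{bessel} add up to at most $2\Dev(\psi)$.

\section{Proof of Theorem~\ref{th:lms}}\label{ap:lms}

\emph{An exact formula.} Work in an eigenbasis of $R_u$. In a coordinate with eigenvalue $\lambda$, let $P(\zeta)=1-\zeta+\lambda\zeta\eta(\zeta)$. By \eqref{incr}, the mean error satisfies the formal power series identity
\begin{equation}\label{mean}
\sum_i(\E e_i)\zeta^i=\frac{1-\zeta}{P(\zeta)}\sum_i(w_0-w_i^o)\zeta^i .
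\end{equation}
The transfer function from $s_i$ to $-\lambda e_i$ is $\lambda\zeta\eta(\zeta)/P(\zeta)=\sum_it_i\zeta^i$. For coordinate $j$, define
\[
G_j(\rho)=\sum_i\rho^it_i^2,\qquad b_j=\Sg{\lambda(\E e_i)^2},\qquad D_j=\Sg{\lambda e_i^2}.
\]
Let $V=\Sg{\sigma_i^2}$. Orthogonality of the noise terms and \eqref{cov} give
\begin{equation}\label{balance}
D_j=b_j+\frac{G_j}{B}\big(D_j+\Dev+V\big),\qquad \Dev=\sum_jD_j .
\end{equation}
Put $\alpha_j=G_j/(B-G_j)$, and suppose that
\begin{equation}\label{stab}
G_j<B\ \text{ for all }j,\qquad\sum_j\alpha_j<1 .
\end{equation}
Sums truncated at a finite time satisfy \eqref{balance} with $\le$ in place of the first equality. So $\Dev$ is finite whenever all $b_j$ are, and
\begin{equation}\label{exact}
\Dev=\frac{\sum_j(1+\alpha_j)b_j+V\sum_j\alpha_j}{1-\sum_j\alpha_j}.
\end{equation}
The coefficients of $b_j$ and $V$ are positive, continuous and increasing in each $G_j$. The same formulas hold for LMS, with $\eta(\zeta)$ replaced by $\gamma$. We mark the LMS quantities by primes.

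Now apply mean-square stability to a fixed noiseless model whose initial error has no zero coordinate. By \eqref{mean}, $1/P$ has square-summable coefficients, so $P$ has no zeros in the closed unit disc. Equation \eqref{balance} holds at $\rho=1$ with $V=0$, finite $D_j$ and $b_j>0$. This forces \eqref{stab} at $\rho=1$, and hence at every $\rho\le1$.

We will show that
\begin{equation}\label{goal}
G_j'(1)\le G_j(1),\qquad b_j'\le a^2b_j\ \text{ for every }\rho<1 .
\end{equation}
Since $G_j'(\rho)\le G_j'(1)$ and $G_j(\rho)\to G_j(1)$, the first claim of the theorem then follows from \eqref{exact}. It is uniform because $G_j$ does not depend on $w_0$, the drift or the noise variances.

\medskip\noindent\emph{Noise gains.} Put $k=\mu\lambda$ and $p=\mu_m\lambda$. For a stable transfer function $(c_1\zeta+c_2\zeta^2)/(1-d_1\zeta+d_2\zeta^2)$, the standard second-order autoregression formula gives the sum of squared coefficients as
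\[
\frac{(c_1^2+c_2^2)(1+d_2)+2c_1c_2d_1}{(1-d_2)(1+d_2-d_1)(1+d_2+d_1)},
\]
where all three factors in the denominator are positive. For the heavy-ball method, $(c_1,c_2,d_1,d_2)=(p,0,1+\beta-p,\beta)$. Thus $p<2(1+\beta)$ and
\begin{equation}\label{GHB}
G(1)=\frac{k(1+\beta)}{2(1+\beta)-p}\ge\frac k2 .
\end{equation}
For Nesterov's method, $(c_1,c_2,d_1,d_2)=(p(1+\beta),-p\beta,(1+\beta)(1-p),\beta(1-p))$. Thus
\begin{equation}\label{GNA}
G(1)=\frac{p\,[1+\beta+p\beta(1+2\beta)]}{(1-\beta+\beta p)\,[2(1+\beta)-p(1+2\beta)]}\ge\frac{k}{2(1+k)} .
\end{equation}
For LMS, $\gamma\lambda=k/a<2$ and $G'(1)=k/(2a-k)$. Our choices satisfy $a\ge1+k/2$ and $a\ge1+3k/2$, respectively. This proves the first part of \eqref{goal}.

\medskip\noindent\emph{Mean errors.} By \eqref{mean}, the mean error of LMS is that of momentum passed through the filter $P(\zeta)/(1-\zeta+k\zeta/a)$. This filter is analytic on the closed unit disc. By the maximum principle and Parseval's identity on $|\zeta|=\sqrt\rho$, it suffices to bound its modulus by $a$ on $|\zeta|=1$. There, put $t=|1-\zeta|^2\in[0,4]$. We have
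\[
a^2\,|1-\zeta+k\zeta/a|^2=k^2+a(a-k)\,t .
\]
Let $F=(1-\beta)/(1-\beta\zeta)$, so that $|F|\le1$. Direct calculation gives
\begin{equation}\label{freq}
|1-\zeta+k\zeta F|^2=t+k|F|^2\Big(k-\frac{1+\beta}{1-\beta}\,t\Big).
\end{equation}
For the heavy-ball method, the left side is $|P|^2$, and $k<2(1+\beta)/(1-\beta)$. Hence $|P|^2\le t+k^2(1-t/4)$. This is at most $k^2+a(a-k)t$, because $a(a-k)=(a-k/2)^2-k^2/4\ge1-k^2/4$.

For Nesterov's method, $P=(1-\beta)(1-\zeta+k\zeta)+\beta(1-\zeta+k\zeta F)$. By \eqref{freq} and its special case $\beta=0$, both terms of this convex combination have squared modulus at most $k^2+t$. So $|P|^2\le k^2+t$, and $a(a-k)\ge1$. This completes the proof of \eqref{goal}.

\medskip\noindent\emph{Bounds on $a$.} Condition \eqref{stab} at $\rho=1$ implies $\sum_jG_j(1)<B$ and $G_j(1)<B/2$. With \eqref{GHB}, this gives $\mu\delta/2<B/\max\{r,2\}$. With \eqref{GNA}, it gives $r\mu\delta<2B(1+\mu\delta)$, that is, $\mu\delta<2B/(r-2B)$ when $r>2B$. The stated bounds follow.

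\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

Write $D=\Dev(\psi)$, which we may assume finite, and let $a=\mu/\gamma\ge1$. In all three parts, $\gamma\le1/(12\ell)$. Comparing eigenvalues and using \eqref{etamu}, we have
\begin{equation}\label{Wcomp}
W_\gamma\le2a\,W_\eta,\qquad \gamma^2W_\gamma\le\frac4a\,\eta^2W_\eta .
\end{equation}
By \eqref{noise} and \eqref{basic}, $\E\|s_i-n_i\|^2\le\E\|g_i-n_i\|^2\le\ell\,\E\|e_i\|_H^2$. Since $\eta W_\eta\le I$, it follows that
\begin{equation}\label{ncomp}
\gamma^2\Sg{\|n_i\|_{W_\gamma}^2}\le\frac8a\Big(\eta^2\Sg{\|s_i\|_{W_\eta}^2}+\eta\ell D\Big).
\end{equation}
In parts (a) and (b), inequality \eqref{en3} and $\rho\ge\frac12$ bound the right side by $C(1+\mu\ell)D/a\le CD$. In part (c), Lemma~\ref{lm:floor} bounds it by $C(1+\mu\ell+\chi)D/a\le C(1+\chi^{2/3})D$.

For part (a), relations \eqref{Wcomp} and \eqref{en1} give
\[
\E\|e_0\|_{W_\gamma}^2+\Sg{\|q_i\|_{W_\gamma}^2}\le4a(3+4\eta\delta)D\le C(1+\mu\ell)^2D .
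\]
Lemma~\ref{lm:sgd}(a) now gives \eqref{mainab}.

For parts (b) and (c), condition on the environment and take $m_i=\E\psi_i$. Jensen's inequality and \eqref{basic} give $\Sg{\|m_i-w_i^o\|_H^2}\le D$ and $\Sg{\|\E h_i\|_{H^{-1}}^2}\le D$. By \eqref{incr}, $m_{i+1}-m_i=-\sum_{j\le i}\eta_{i-j}\E h_j$. Young's convolution inequality, applied with weights $\rho^{i/2}$, gives
\[
\Sg{\|m_{i+1}-m_i\|_{H^{-1}}^2}\le\eta(\sqrt\rho)^2D\le4\eta^2D\le16\mu^2D .
\]
The middle step uses $1-\beta\rho\le2(1-\beta\sqrt\rho)$. Lemma~\ref{lm:sgd}(b) then yields
\[
\Reg(x)\le(3+144\kappa a^2)D+3\gamma^2\Sg{\|n_i\|_{W_\gamma}^2}.
\]
In part (b), $\kappa=1$ and $a^2\le C(1+\mu\ell)^2$. In part (c), $a^2\le C[(1+\mu\ell)^2+\chi^{2/3}]$. Inserting the bounds on \eqref{ncomp} and averaging over the environment completes the proof.

\section{Proof of Theorem~\ref{th:slow}}\label{ap:slow}

Assume $\Lin(\psi)<\infty$. Strong convexity gives $\nu\|e_i\|^2\le e_i\tran h_i$, so $\Dev(\psi)<\infty$. Put $t=\sqrt{\mu\ell}\le1/8$ and $X=\E\|e_0\|^2+\Sg{\|q_i\|^2}$. By \eqref{basic}, $\|h_i\|^2\le\delta\,e_i\tran h_i$ and $f_i(\psi_i)\le e_i\tran h_i$. Since $\rho\to1$ and $\eta\to\mu$, inequality \eqref{en2} gives
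\begin{equation}\label{slow1}
X+\mu^2\Sg{\|g_i(\psi_i)\|^2}\le2\mu\big(1+2t^2+o(1)\big)\Lin(\psi).
\end{equation}
For the standard method, expanding $\|x_{i+1}-w_{i+1}^o\|^2$ and summing gives
\begin{equation}\label{slow2}
2\mu\,\Lin(x)\le X+\mu^2\Sg{\|g_i(x_i)\|^2}.
\end{equation}
Run both methods on the same data. By \eqref{noise},
\begin{align*}
\E\|g_i(x_i)\|^2&\le(1+t)\,\E\|g_i(\psi_i)\|^2+\frac2t\,\E\|g_i(x_i)-g_i(\psi_i)\|^2\\
&\le(1+t)\,\E\|g_i(\psi_i)\|^2+\frac{8\ell}{t}\,\E\big[f_i(x_i)+f_i(\psi_i)\big].
\end{align*}
Combining this with \eqref{slow1} and \eqref{slow2}, we obtain
\[
(1-4t)\,\Lin(x)\le\big[(1+t)(1+2t^2)+4t+o(1)\big]\Lin(\psi).
\]
The subtraction is justified by first truncating the sums that involve $x_i$. For $t\le1/8$, we have $(1+t)(1+2t^2)+4t\le(1-4t)(1+20t)$, which proves the theorem.

\section{Proof of Theorem~\ref{th:curv}}\label{ap:curv}

Assume $n\ge4$, and put $N_j=n4^j$. We first build an undamped system, and then turn it into a regression problem.

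\medskip\noindent\emph{Step 1: Building blocks.} For symmetric matrices $A_i$, consider the leapfrog recursion
\begin{equation}\label{leap}
y_{i+1}=y_i+p_i-\tfrac12A_iy_i,\qquad p_{i+1}=y_{i+1}-y_i-\tfrac12A_iy_{i+1}.
\end{equation}
Eliminating $p_i$ gives
\begin{equation}\label{second}
y_{i+1}-2y_i+y_{i-1}=-\bar A_iy_i,\qquad \bar A_i=\tfrac12(A_{i-1}+A_i).
\end{equation}
For a scalar $A_i=2-2\cos\phi$, one step of \eqref{leap} rotates $(y,p/\sin\phi)$ by the angle $\phi$. In particular, a quarter turn maps $(y,p)$ to $(p/\sin\phi,-y\sin\phi)$. For $0\le j<L$ we use the following \emph{blocks of level $j$}.
\begin{itemize}
\item The \emph{squeeze} $\mathsf S_j$ acts on one coordinate. It takes $N_j$ steps with angle $\pi/(2N_j)$, and then $2N_j$ steps with angle $\pi/(4N_j)$. These two quarter turns map $(y,p)$ to $-(r_jy,\,p/r_j)$, where $r_j=2\cos(\pi/(4N_j))$. Performing them in the opposite order gives the inverse block $\mathsf S_j^{-1}$.
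\item The \emph{swap} $\mathsf X_j$ acts on two coordinates for $N_j$ steps. Its matrix has eigenvectors $(1,1)$ and $(1,-1)$, with angles $2\pi/N_j$ and $\pi/N_j$. It preserves the symmetric component and negates the antisymmetric one. It therefore exchanges the states of the two coordinates.
\end{itemize}

\noindent\emph{Step 2: The schedule.} Consider the periodic itinerary
\[
\underbrace{\mathsf S_0,\mathsf X_0,\ldots,\mathsf S_{L-1},\mathsf X_{L-1}}_{\text{descent}},\ \underbrace{\mathsf X_{L-1},\mathsf S_{L-1}^{-1},\ldots,\mathsf X_0,\mathsf S_0^{-1}}_{\text{ascent}} .
\]
Its period is $nK$, where $K=8\sum_{j<L}4^j$ satisfies $4^L\le K\le3\cdot4^L$. Let $K$ \emph{packets} follow this itinerary with delays $0,n,\ldots,(K-1)n$. All block lengths are multiples of $n$. So whenever one packet starts the descending swap $\mathsf X_j$, exactly one other packet starts the ascending swap $\mathsf X_j$. These two perform the swap together.

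Each packet occupies one of $K$ coordinates, and two packets exchange coordinates at the end of their swap. At time zero, assign each coordinate a permanent level. The level is $j+1$ if its packet is in the ascending swap $\mathsf X_j$, and $j$ if its packet is in any other block of level $j$. Inspection of the itinerary shows that this rule then holds at all times, positive and negative. This defines the $K\times K$ matrices $A_i$.

Let $\Omega$ be the fixed diagonal matrix with entry $1/N_j$ at each coordinate of level $j$. A block of level $j$ acts on coordinates of level $j$ or $j+1$, with angles of order $1/N_j$ that do not exceed $\pi/2$. At every time, $8\cdot4^j$ packets are in blocks of level $j$. Hence
\begin{equation}\label{Omega}
A_i\asymp\Omega^2,\qquad \Tr\Omega\le8L/n,\qquad \Tr\Omega^2\asymp\lambda_{\max}(\Omega^2)=1/n^2 .
\end{equation}

\noindent\emph{Step 3: Conserved quantities.} For a packet at a boundary between two of its blocks, define its action by
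\[
\mathcal I=\frac{y^2}{n\varrho^2}+n\varrho^2p^2 .
\]
Here $\varrho$ is the product of the $r_j$ over the squeezes that the packet has performed in its current period and has not yet undone. By Step 1, $\mathcal I$ has the same value at all boundaries. The product $\prod_j\cos(\pi/(4N_j))$ is bounded below, so $\varrho\asymp2^j$ at the ends of a block of level $j$. There, $\mathcal I\asymp y^2/N_j+N_jp^2$.

Within such a block, the motion in each eigendirection consists of at most two stretches of rotation, each with $\sin\phi\asymp1/N_j$. Thus $\|y\|^2/N_j+N_j\|p\|^2$, restricted to the coordinates of the block, remains comparable to the total action of its one or two packets. Two facts follow.
\begin{itemize}
\item The total action of all packets is comparable to $\|y_i\|_\Omega^2+\|p_i\|_{\Omega^{-1}}^2$ at every time $i$.
\item A block lasts at most $3N_j$ steps, so it contributes at most $C$ times the action of its packets to $\sum_t\|y_t\|_{\Omega^2}^2$.
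\end{itemize}
Any $nK$ consecutive times meet at most $4L+1$ blocks of each packet. Set $\beta=1-1/(nK)$, so that $\beta^{nK}\le1/\mathrm e$. Summing over successive periods, every solution with $y_i=0$ satisfies
\begin{equation}\label{resp}
\sum_{t>i}\beta^{t-i-1}\|y_t\|_{\Omega^2}^2\le CL\,\|p_i\|_{\Omega^{-1}}^2 .
\end{equation}

\noindent\emph{Step 4: The regression problem.} Take $M=K+1$ and $\mu_m=1/n^2$, so that $\mu=K/n$ for $T\ge nK$. Let
\[
R_i=\diag\big(R_i',\,1/K\big),\qquad R_i'=n^2\Big[(1-\sqrt\beta)^2I+\sqrt\beta\,\bar A_i\Big].
\]
Since $1-\sqrt\beta\le1/N_L$, relation \eqref{Omega} gives $R_i'\asymp n^2\Omega^2$. Choose $H=C\diag(n^2\Omega^2,1/K)$ with $C$ large enough that $R_i\le H$. Then $\kappa\asymp1$ and $\delta\asymp\Tr R_i\asymp\Tr H\asymp1$. By \eqref{cov}, Assumption~\ref{as:noise} holds with $\ell=3\Tr H$. Also $\chi=K\sqrt\delta\asymp4^L$.

Put $\epsilon=L^2/K\le1$ and $w_0=0$. Let $w_i^o$ vanish in its first $K$ coordinates and equal $\vartheta i$ in the last one, where $\vartheta^2=\epsilon\mu^3/K$.

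\medskip\noindent\emph{Step 5: The heavy-ball method.} The mean error vanishes in the first $K$ coordinates. The last coordinate has a stable time-invariant mean recursion, and its mean error tends to $-\vartheta K/\mu$. Thus $\|\E e_i\|_{R_i}^2\to\epsilon\mu=L^2/n$.

The centered error is a sum of orthogonal responses to the noise vectors $s_i$. In the first $K$ coordinates, the response to $s_i$ solves
\[
\xi_{t+1}=\big((1+\beta)I-\mu_mR_t'\big)\xi_t-\beta\xi_{t-1},\qquad \xi_i=0,\qquad \xi_{i+1}=-\mu_ms_i',
\]
where $s_i'$ consists of the first $K$ entries of $s_i$. The substitution $\xi_t=\beta^{(t-i-1)/2}y_t$ turns this into \eqref{second}, with $y_i=0$ and $p_i=-\mu_ms_i'$. By \eqref{resp},
\[
\sum_{t>i}\|\xi_t\|_{R_t'}^2\le CL\,n^{-2}\,\|s_i'\|_{\Omega^{-1}}^2 .
\]
By \eqref{cov}, $\E s_is_i\tran\le(1+2\E\|e_i\|_{R_i}^2)R_i$. By \eqref{Omega}, $\Tr(R_i'\Omega^{-1})\le CnL$. The last coordinate has noise gain at most $\mu/K=1/n$, by \eqref{GHB}. Hence $s_i$ contributes at most
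\[
\frac{CL^2}{n}\big(1+2\,\E\|e_i\|_{R_i}^2\big)
\]
to $\sum_t\E\|e_t\|_{R_t}^2$. Summing with weights $\rho^i$, we get
\[
2\Reg(\psi)\le\big(\epsilon\mu+o(1)\big)T+\frac{CL^2}{n}\big(T+4\Reg(\psi)\big).
\]
The same inequality holds with $\Reg(\psi)$ truncated at any finite time. If $n/L^2$ exceeds a suitable absolute constant, the last term can therefore be absorbed, and
\begin{equation}\label{hbup}
\limsup_{T\to\infty}\Reg(\psi)/T\le C\epsilon\mu .
\end{equation}

\noindent\emph{Step 6: The standard method.} Fix $\gamma>0$. We may assume that $\Reg(x)$ is finite for all $T$. The centered iterate $\tilde x_i=x_i-\E x_i$ satisfies $\tilde x_{i+1}=(I-\gamma R_i)\tilde x_i-\gamma s_i(x_i)$, and $\E\|s_i(x_i)\|^2\ge\Tr R_i\ge c$. Hence
\[
\E\|\tilde x_{i+1}\|^2\ge\E\|\tilde x_i\|^2-2\gamma\,\E\|\tilde x_i\|_{R_i}^2+c\gamma^2 .
\]
Summing with weights $\rho^i$ gives
\[
(1/\rho-1)\Sg{\|\tilde x_i\|^2}+2\gamma\Sg{\|\tilde x_i\|_{R_i}^2}\ge c\gamma^2T .
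\]
Since $R_i\ge cH>0$, the first term is negligible relative to the second as $T\to\infty$. Thus $\liminf_T\Reg(x)/T\ge c\gamma$.

If $\gamma<2K$, the mean error in the last coordinate tends to $-\vartheta K/\gamma$. So we also have $\liminf_T\Reg(x)/T\ge\epsilon\mu^3/(2\gamma^2)$. If $\gamma\ge2K$, then $\gamma\ge\epsilon^{1/3}\mu$. In either case,
\[
\liminf_{T\to\infty}\Reg(x)/T\ge c\,\epsilon^{1/3}\mu .
\]
Dividing by \eqref{hbup} gives the ratio $c\,\epsilon^{-2/3}\ge c(4^L/L^2)^{2/3}$.

\section{Proofs of Theorem~\ref{th:stable} and Proposition~\ref{pr:batch}}\label{ap:large}

\emph{Theorem~\ref{th:stable}.} If the first alternative fails, then $\Dev(\psi)<\infty$ for all $T$, unless some $\E\|e_i\|^2$ is infinite, in which case the claim is trivial. If $\Dev(\psi)=0$, the claim follows from \eqref{mainab}. Otherwise, insert \eqref{dominant} into \eqref{en3} and divide by $\Dev(\psi)$:
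\[
\rho\,\eta^2\lambda_{\min}(W_\eta)\,\ell_0\le3+4\eta\delta .
\]
As $T\to\infty$, we have $\eta W_\eta\to I$ and $\eta\to\bar\mu=\mu_m/(1-\beta)$. Hence $\bar\mu\ell_0\le3+4\bar\mu\delta\le3+\bar\mu\ell_0/2$. It follows that $\mu\le\bar\mu\le6/\ell_0$ for every $T$, and \eqref{mainab} gives the result.

\medskip\noindent\emph{Proposition~\ref{pr:batch}.} The heavy-ball mean recursion is stable, since $p=1<2(1+\beta)$. By \eqref{GHB}, the common noise gain satisfies $G\le\mu$, so $(M+1)G\le B/2$. Then \eqref{stab} holds, and \eqref{exact} gives
\[
\Dev(\psi)=\frac{B}{B-(M+1)G}\sum_jb_j\le2\sum_jb_j .
\]
The mean error tends to $-q/\mu$, so $\limsup_T\Dev(\psi)/T\le2\|q\|^2/\mu^2$. The mean error of LMS obeys $\bar e_{i+1}=(1-\gamma)\bar e_i-q$ with $\bar e_0=0$. It diverges exponentially if $\gamma>2$. If $\gamma\le2$, its time average tends to $-q/\gamma$. Thus $\liminf_T\Dev(x)/T\ge\|q\|^2/4$, and the claim follows.

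\end{document}
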